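# Boundedness of Semi-definite Variable Metric Updates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of the theorem of Griewank and Toint on the BFGS and DFP updates of a positive semi-definite matrix, for a twice continuously differentiable convex function on a compact convex set with interior points. The DFP assertion is reduced to the quadratic case, where the blow-up is an exact one-line identity. Under the same assumptions, the reduction also yields a necessary and sufficient condition for the DFP update to be bounded.

*Subject Classifications:* AMS(MOS): 65K05, 90C53.

## Introduction

In the partitioned quasi-Newton method of Griewank and Toint [2], each convex element of the objective function has its own Hessian approximation. These matrices are often singular, and they must be updated along steps that a single element does not control. The main theoretical result of [2], Proposition 1, describes what one such update can do. The BFGS matrix is bounded over all steps. The DFP matrix can be bounded only if a nullspace condition holds, and its rank may increase.

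The two formulae have since been compared in other ways. Kanamori and Ohara [3] study their sensitivity to line search errors. Liu et al. [4] show that DFP with Wolfe line searches may fail on uniformly convex functions, for which Powell [6] proved the convergence of BFGS. These results concern positive definite approximations. For the semi-definite theorem we know of no proof other than the original one, which is therefore our point of comparison.

That proof quotes an inequality from [6], a rank one relation between the two updates and a formula for the range of the DFP matrix. Its main part constructs steps that shrink to zero while turning towards a null vector of the Hessian. The two rates are balanced by the cube root of a modulus of continuity, and three asymptotic expansions then give the blow-up.

No such balancing is needed. The DFP formula is homogeneous of degree zero, so any bound on it passes to the quadratic model at each point. For a quadratic, one can add a null vector of the Hessian to the step without changing the gradient difference or any denominator, and the growth of the update can be read off. The resulting proof uses none of the three quoted results. It also covers boundary points, where the steps used in [2] may leave the domain.

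Several ingredients are not new. The plane in which we choose the steps, and the step that raises the rank, are those of [2]. The product form of the DFP update is classical (see [1, 5], and [7, Lemma 2.2] for a recent use). The BFGS bound is the usual argument with the averaged Hessian [2, 5].

Section 2 fixes the notation and assumptions, and Sect. 3 contains the whole proof. Section 4 derives the exact condition for boundedness, and Sect. 5 draws two consequences from it.

## 2. The Two Updates and General Assumptions

Let $D\subset R^n$ be compact and convex with nonempty interior. Let $f$ have gradient $g$ and a continuous positive semi-definite Hessian $G$ on $D$, and put
$$c_0=\max_{x\in D}\|G(x)\|,$$
where vector norms are Euclidean and matrix norms spectral. The existence of interior points is tacit in [2], where $D$ is first introduced as a region. We show at the end of Sect. 3 that it cannot be omitted, and we give the statement that holds without it.

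We fix a symmetric positive semi-definite matrix $B$ and write $|v|_B=\sqrt{v^TBv}$ for its seminorm. For any such matrix $A$, the conditions $Av\ne0$ and $v^TAv>0$ are equivalent. The admissible pairs form the sets
$$S=\{(s,y):\ y^Ts>0,\ \ y=g(x+s)-g(x)\text{ for some }x\text{ with }x,\,x+s\in D\},$$
$$S'=\{(s,y)\in S:\ Bs\neq0\}.$$
For arbitrary vectors with $y^Ts>0$ we define
$$B^+_{\rm DFP}(s,y)=B-\frac{Bsy^T+ys^TB}{y^Ts}+\Big(1+\frac{s^TBs}{y^Ts}\Big)\frac{yy^T}{y^Ts},\tag{1}$$
and, if also $Bs\ne0$,
$$B^+_{\rm BFGS}(s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.\tag{2}$$
The matrix (1) depends continuously on $(s,y)$ and is unchanged when this pair is multiplied by a positive number. Multiplying (1) by $v^T$ and $v$ gives its product form
$$v^TB^+_{\rm DFP}v=|v-as|_B^2+a^2\,y^Ts,\qquad a=\frac{y^Tv}{y^Ts}.\tag{3}$$

## 3. Bounding the Semi-definite Updates

We first relate the pairs in $S$ to those of the quadratic model.

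**Lemma 1.** *If $x\in D$ and $G(x)s\ne0$, then there are vectors $y$ arbitrarily close to $G(x)s$ for which a positive multiple of $(s,y)$ lies in $S$.*

*Proof.* Since $D$ contains a ball, $p-q=\lambda s$ for some $p,q\in D$ and $\lambda>0$. For $0<h\le1$, the points $x+h(p-x)$ and $x+h(q-x)$ lie in $D$ and differ by $h\lambda s$. As $h\to0$, differentiability of $g$ at $x$ gives
$$y=\frac{g(x+h(p-x))-g(x+h(q-x))}{h\lambda}\ \longrightarrow\ G(x)s .$$
Since $s^TG(x)s>0$, we have $h\lambda(s,y)\in S$ for all small $h$. Q.E.D.

We can now prove the theorem.

**Proposition 1** (Griewank and Toint [2]). *Under the assumptions of Sect. 2, the following hold.*

(i) *$\|B^+_{\rm BFGS}\|\le\|B\|+c_0$ on $S'$.*

(ii) *If $B^+_{\rm DFP}$ is bounded on $S'$, then every $x\in D$ satisfies*
$$\operatorname{null}G(x)\subseteq\operatorname{null}B\qquad\text{or}\qquad G(x)=0.\tag{4}$$

(iii) *If $\operatorname{null}B\not\subseteq\operatorname{null}G(x)$ for some $x\in D$, then $\operatorname{rank}B^+_{\rm DFP}=\operatorname{rank}B+1$ for some pair in $S$.*

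*Proof.* (i) For a pair in $S$ we have $y=\bar Gs$, where $\bar G=\int_0^1G(x+ts)\,dt$ is positive semi-definite. For a unit vector $v$, the Schwarz inequality for $\bar G$ gives
$$\frac{(y^Tv)^2}{y^Ts}\le v^T\bar Gv\le\|\bar G\|\le c_0.\tag{5}$$
On $S'$, the same inequality for $B$ gives $0\le(v^TBs)^2/s^TBs\le v^TBv$. Hence $0\le v^TB^+_{\rm BFGS}v\le\|B\|+c_0$ by (2).

(ii) Let $\|B^+_{\rm DFP}\|\le M$ on $S'$. By Lemma 1 and the homogeneity and continuity of (1),
$$\|B^+_{\rm DFP}(s,G(x)s)\|\le M\qquad\text{whenever }x\in D,\ G(x)s\ne0,\ Bs\ne0.\tag{6}$$
Suppose that (4) fails at $x$, and choose $z$ and $d$ with $G(x)z=0$, $Bz\ne0$ and $G(x)d\ne0$. Take $s=d+tz$ and $y=G(x)s=G(x)d$. Then $y^Ts=y^Td>0$, so for $v=d$ we have $a=1$ in (3), and
$$d^TB^+_{\rm DFP}(s,y)\,d=t^2\,z^TBz+d^TG(x)d.\tag{7}$$
For large $t$ we have $Bs\ne0$, and (7) contradicts (6).

(iii) Applied to a vector in $\operatorname{null}B$ but not in $\operatorname{null}G(x)$, Lemma 1 gives a pair $(s,y)\in S$ with $Bs=0$. Then (1) becomes $B+yy^T/y^Ts$. Both terms are positive semi-definite, so the nullspace of their sum is $\operatorname{null}B\cap y^\perp$. This has codimension one in $\operatorname{null}B$, because $s\in\operatorname{null}B$ and $y^Ts>0$. Q.E.D.

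Let us return to the assumption on the interior of $D$. Take $f(\xi,\eta)=\xi^2/2$ and $B=\operatorname{diag}(0,1)$, and let $D$ be a segment of the $\eta$-axis. Then $S$ is empty, while neither of the nullspaces of $G$ and $B$ contains the other. Thus (ii) and (iii) are both false if arbitrary compact convex sets are allowed.

For such sets, let $V$ be the span of $D-D$. Part (i) needs no change. Lemma 1 holds for $s\in V$, since $D$ contains a ball of its affine hull. The proof of (ii), with $z,d\in V$, shows that boundedness implies $V\cap\operatorname{null}G(x)\subseteq\operatorname{null}B$ unless $G(x)$ vanishes on $V$. The proof of (iii) applies whenever $V\cap\operatorname{null}B\not\subseteq\operatorname{null}G(x)$.

## 4. An Exact Condition for the DFP Update

Condition (4) is only necessary. We obtain an exact condition by letting the vector $z$ in the above proof have small curvature instead of none.

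**Proposition 2.** *Under the assumptions of Sect. 2, boundedness of $B^+_{\rm DFP}$ on $S$ and boundedness on $S'$ are each equivalent to the existence of $c\ge0$ such that*
$$\|G(x)\|\;v^TBv\le c\;v^TG(x)v\qquad\text{for all }x\in D,\ v\in R^n.\tag{8}$$

*Proof.* Assume (8), and let $(s,y)\in S$. Integrating (8) with $v=s$ along the step gives $\|\bar G\|\,s^TBs\le c\,y^Ts$. Now let $v$ be any unit vector and $a$ as in (3). By (5), $a^2y^Ts\le\|\bar G\|\le c_0$, and therefore $a^2s^TBs\le c$. From (3) and the triangle inequality,
$$0\le v^TB^+_{\rm DFP}v\le\big(\sqrt{\|B\|}+\sqrt c\,\big)^2+c_0 .$$
The update is thus bounded on $S$, and hence on $S'$.

Conversely, let $M\ge 0$ be a bound on $S'$, so that (6) holds. Inequality (8) is trivial where $G(x)=0$. Otherwise put $\mu=\|G(x)\|$, and choose a unit vector $d$ with $G(x)d=\mu d$. We claim that
$$z^TG(x)z\le\mu\quad\text{implies}\quad|z|_B\le2\sqrt M+\sqrt{\|B\|}.\tag{9}$$
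Changing the sign of $z$ if necessary, we may assume $d^Tz\ge0$. Put $s=d+z$ and $y=G(x)s$. If $Bs=0$, then $|z|_B=|d|_B$ and (9) holds. If $Bs\ne0$, note that
$$y^Td=\mu+\mu\,d^Tz,\qquad y^Ts=\mu+2\mu\,d^Tz+z^TG(x)z .$$
Both numbers are positive, and $a=y^Td/y^Ts$ lies in $[\frac12,1]$. By (3) and (6),
$$|(1-a)d-az|_B=|d-as|_B\le\sqrt M .$$
Hence $a|z|_B\le\sqrt M+(1-a)|d|_B$, which proves (9).

Finally, for any $v$ and $\varepsilon>0$, apply (9) to $z=v\sqrt{\mu/(v^TG(x)v+\varepsilon)}$. Letting $\varepsilon\to0$ gives (8) with $c=(2\sqrt M+\sqrt{\|B\|})^2$. Q.E.D.

The factor $\|G(x)\|$ in (8) explains the alternative $G(x)=0$ in (4). Condition (8) is strictly stronger than (4), as the following example shows:
$$f(\xi,\eta)=\tfrac16(\xi^3+\eta^3),\qquad D=\{(\xi,\eta):\ \eta^2\le\xi\le\eta\},\qquad B=I.$$
The Hessian $\operatorname{diag}(\xi,\eta)$ vanishes at the origin and is positive definite elsewhere in $D$, so (4) holds. At the points $(\eta^2,\eta)$ with $0<\eta\le1$, however, (8) with $v=(1,0)^T$ requires $\eta\le c\eta^2$. This fails for small $\eta$, so the DFP update is unbounded.

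## 5. Concluding Remarks

The theorem of Griewank and Toint follows from the Schwarz inequality, one difference quotient and the identity (7). We close with two consequences of the sharper Proposition 2, again under the assumptions of Sect. 2.

1. For a fixed $\phi\ne0$, the Broyden update $(1-\phi)B^+_{\rm BFGS}+\phi B^+_{\rm DFP}$ is bounded on $S'$ exactly when (8) holds, since its first term is always bounded.

2. Suppose that $G(x)$ has the same nullspace $N$ throughout $D$, as for the element functions that motivate [2]. By compactness, $G(x)$ is uniformly positive definite on $N^\perp$, so $N\subseteq\operatorname{null}B$ implies (8). In this case the necessary condition (4) is also sufficient.

All these bounds concern one update of a fixed matrix $B$. They make no assertion about growth over a sequence of updates.
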